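# The minimum covariance determinant estimators at symmetric unimodal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Cator and Lopuhaä for the minimum covariance determinant (MCD) estimators has two hypotheses: the MCD functional must be unique, and the derivative of its estimating equation must be non-singular. In elliptical models both follow from unimodality. We determine when they follow from unimodality and point symmetry alone. In the plane they always do, so the MCD estimators are asymptotically normal at every continuous, point symmetric density with convex level sets and a single mode. In every dimension $k\ge3$, and for every trimming fraction, both can fail. There are smooth, strictly unimodal densities, even in each coordinate, whose MCD functionals form a Cantor set or an arc. There are others at which the functional is unique, but the covariance estimator converges at rate $n^{-1/6}, n^{-1/10},\dots$, or arbitrarily slowly. The location estimator remains asymptotically normal at the usual rate whenever the functional is unique.

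## 1 Introduction

The MCD estimator of Rousseeuw [12] consists of the mean and covariance matrix of the fraction $\gamma$ of the data with the smallest generalized variance. It is a standard high breakdown estimator and the first step of many other robust procedures, whose standard errors depend on its limit distribution.

At unimodal elliptically contoured densities, Butler, Davies and Jhun [2] proved that the MCD functional is unique and that the location estimator is asymptotically normal. Croux and Haesbroeck [6] found the influence function of the covariance functional. For general distributions, Cator and Lopuhaä [4, Theorem 5.1] obtained the expansion

$$\widehat\theta_n-\theta_0=-\Lambda'(\theta_0)^{-1}\frac1n\sum_{i=1}^n\Psi(X_i,\theta_0)+o_{\mathbb P}(n^{-1/2}),\tag{1.1}$$

provided that the functional $\theta_0$ is unique and $\Lambda'(\theta_0)$ is non-singular. In [3] they computed $\Lambda'(\theta_0)$ and gave three conditions under which it is non-singular for a half-space symmetric density. They verified these for elliptically contoured densities, where all three come from the monotonicity of the density.

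This raises the question whether elliptical contours are needed at all, or whether symmetric *convex* contours would do. The examples of non-uniqueness mentioned in [4] are bimodal or have a flat top, so they do not settle it.

We show that the answer depends on the dimension $k$. For $k\le2$, symmetry and unimodality imply both hypotheses of (1.1), with no condition on the tails and no smoothness beyond continuity. For $k\ge3$ they imply neither, and the MCD criterion can be given any prescribed smooth profile along a curve of covariance matrices. To our knowledge, this gives the first examples of a unique MCD functional with a slower than $\sqrt n$ rate.

The closest earlier work is as follows. Tatsuoka and Tyler [13] proved uniqueness of S- and M-functionals for certain non-elliptical symmetric distributions. They also gave strictly unimodal symmetric examples with more than one minimum volume ellipsoid. Their uniqueness results do not cover the MCD (see [4, Section 2.1]). The strong (B)-inequality of Cordero-Erausquin and Rotem [5] yields a convexity property of the relevant integrals at even *log-concave* densities, in all dimensions. That route is not available here, because Livne Bar-On [8] observed that the (B)-property fails for densities with convex level sets, already in the plane. Slow rates caused by a degenerate Hessian are known for Fréchet means under the name smeariness [7].

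Section 2 relates $\Lambda'(\theta_0)$ to the Hessian of a saddle function. Section 3 contains the results valid in all dimensions and the planar theorem. Section 4 treats $k\ge3$. The proofs are collected in the appendix.

## 2 Definition and preliminaries

Fix $0<\gamma<1$, and let $X_1,\dots,X_n$ be independent with distribution $P$ and density $f$ on $\mathbb R^k$. The MCD estimator $(\widehat\mu_n,\widehat\Sigma_n)$ is the mean and covariance matrix of a subsample of size $\lceil n\gamma\rceil$ whose covariance determinant is minimal. An MCD functional $(\mu_0,\Sigma_0)$ is the mean and covariance matrix of $\phi f/\gamma$, where $\phi:\mathbb R^k\to[0,1]$ minimizes the covariance determinant subject to $\int\phi f=\gamma$.

A minimizer exists, and it is the indicator of an ellipsoid $E_0=\{(x-\mu_0)'\Sigma_0^{-1}(x-\mu_0)\le\rho_0^2\}$ [4, Theorems 3.1 and 3.2]. Put $\Gamma_0=\Sigma_0^{1/2}$ and $\theta_0=(\mu_0,\Gamma_0,\rho_0)$, and define $\widehat\theta_n$ likewise from the sample. For $\theta=(m,G,r)$ and $w=G^{-1}(x-m)$, let

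$$\Psi(x,\theta)=\Big(1_{\{|w|\le r\}}w,\ \ 1_{\{|w|\le r\}}(ww'-I),\ \ 1_{\{|w|\le r\}}-\gamma\Big),$$

and let $\Lambda=(\Lambda_1,\Lambda_2,\Lambda_3)=\int\Psi\,dP$. Then $\Lambda(\theta_0)=0$.

Our unimodality condition is the following.

> **(U)** $f$ is continuous, $f(-x)=f(x)$, the level sets $\{f\ge\tau\}$ are convex, and $f$ attains its maximum only at the origin.

It holds, for instance, for any density that is a continuous, strictly decreasing function of an arbitrary norm. Under (U) the set $\{f>0\}$ is convex, so $f$ cannot vanish on the whole boundary of an ellipsoid of mass $\gamma$.

Suppose that (U) holds and that the MCD functional is unique. Then $\widehat\theta_n\to\theta_0$ almost surely [4, Theorem 4.2], and $n^{-1}\sum_i\Psi(X_i,\widehat\theta_n)=O(n^{-1})$ [4, (5.2)]. For $\theta$ near $\theta_0$, the functions $\Psi(\cdot,\theta)$ form a Donsker class and depend continuously on $\theta$ in $L^2(P)$. Hence, as in [4, (5.4)],

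$$\Lambda(\widehat\theta_n)=-\frac1n\sum_{i=1}^n\Psi(X_i,\theta_0)+o_{\mathbb P}(n^{-1/2}),\tag{2.1}$$

whether or not $\Lambda'(\theta_0)$ is singular. The covariance matrix of $\Psi(X_1,\theta_0)$ is non-singular, because $0<P(E_0)<1$ and a non-zero polynomial vanishes only on a null set.

We use the usual dual form of a trimmed mean (cf. [11]). Let $\mathcal Q$ be the set of positive definite symmetric matrices of determinant one. For $\xi=(m,Q,t)\in\mathbb R^k\times\mathcal Q\times(0,\infty)$, put $q_\xi(x)=t-(x-m)'Q(x-m)$ and $E_\xi=\{q_\xi\ge0\}$, and define

$$\mathcal L(\xi)=\gamma t-\int(q_\xi)_+f\,dx,\qquad L(m,Q)=\max_{t}\mathcal L(m,Q,t).$$

The function $\mathcal L$ is concave in $t$, and its maximum over $t$ is attained where $P(E_\xi)=\gamma$. We identify $\theta$ with $(\xi,d)$ through

$$d=(\det G)^{2/k},\qquad Q=dG^{-2},\qquad t=dr^2.$$

Write $B_R$ for the closed centered ball of radius $R$. Let $B=B_1$, and let $S=\partial B$, with surface measure $\sigma$.

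**Lemma 2.1.** *Let $f$ be continuous.*

*(i) The MCD functionals are the pairs $\big(m,\,L(m,Q)Q^{-1}/(k\gamma)\big)$ for which $(m,Q)$ minimizes $L$.*

*(ii) $\Lambda$ is $C^1$ and $\mathcal L$ is $C^2$. If $\Lambda(\theta)=0$, then $\xi$ is a stationary point of $\mathcal L$, and $\Lambda'(\theta)$ is non-singular if and only if the Hessian of $\mathcal L$ at $\xi$ is.*

*(iii) Let $(0,I,1)$ be stationary. Then $\int_Bxx'f$ is a multiple of $I$. For $h\in\mathbb R^k$, $c\in\mathbb R$ and $A$ symmetric with trace zero, the second derivative of $\mathcal L(\varepsilon h,e^{-2\varepsilon A},1+2\varepsilon c)$ at $\varepsilon=0$ is $2H(h,A,c)$, where*

$$H(h,A,c)=\int_B\big(|h|^2+2|Ax|^2\big)f\,dx-\int_S(c+h'x+x'Ax)^2f\,d\sigma.$$

Replacing $X$ by $(Q/t)^{1/2}X$ moves a stationary point $(0,Q,t)$ to $(0,I,1)$. This preserves (U), and it changes $\mathcal L$ only by a reparametrization and a positive factor. We call this *normalizing*.

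## 3 Non-singularity of $\Lambda'(\theta_0)$ at unimodal densities

Part of the Hessian is positive in every dimension.

**Lemma 3.1.** *Suppose that $f$ satisfies (U).*

*(i) Every minimizer $(m,Q)$ of $L$ has $m=0$, and $Q$ commutes with every orthogonal reflection that leaves $f$ invariant.*

*(ii) Let $(0,I,1)$ be stationary. Then $H(h,A,c)=H(h,0,0)+H(0,A,c)$, with $H(h,0,0)>0$ for $h\neq0$ and $H(0,0,c)<0$ for $c\ne0$. If $f$ is invariant under reflection in $v^\perp$, then $H(0,vw'+wv',0)>0$ for all non-zero $w\perp v$.*

For a density that is even in each coordinate, conditions (3.4) and (3.7) of [3] say that $H(e_i,0,0)\ne0$ and $H(0,e_ie_j'+e_je_i',0)\neq0$ for $i\ne j$. Thus two of the three conditions in [3, Theorem 3.2] are automatic under (U). The location estimator does not need the third.

**Theorem 3.1.** *Suppose that $f$ satisfies (U) and that the MCD functional is unique. Then $\mu_0=0$, the matrix*

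$$N=\gamma I-\rho_0^k\det(\Gamma_0)\int_S\omega\omega'f(\rho_0\Gamma_0\omega)\,d\sigma(\omega)$$

*is positive definite, and $\sqrt n\,\widehat\mu_n$ is asymptotically normal with mean zero and covariance matrix $\gamma\,\Gamma_0N^{-2}\Gamma_0$.*

The remaining directions change the shape of the ellipsoid. In the plane they are controlled by the following inequality, which is an equality for $K=B$.

**Lemma 3.2.** *Let $e\in\mathbb R^2$ be a unit vector, and let $K\subset\mathbb R^2$ be a closed convex set containing $e$ and $-e$. For every symmetric $A$ with trace zero,*

$$\int_{S\cap K}(x'Ax)^2\,d\sigma\le2\,\mathrm{Tr}(A^2)\int_{B\cap K}(e'x)^2\,dx.$$

The level sets of $f$ are nested, so a single vector $e$ serves for all those that reach $S$. This leads to our first main result.

**Theorem 3.2.** *Let $k\le2$ and suppose that $f$ satisfies (U). For every $0<\gamma<1$, the MCD functional is unique and $\Lambda'(\theta_0)$ is non-singular. Consequently (1.1) holds, and $\sqrt n(\widehat\theta_n-\theta_0)$ has a non-degenerate normal limit.*

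Neither half-space symmetry nor any moment of $P$ is required.

## 4 Dimension three and higher

Call a density *regular* if it satisfies (U) and is moreover positive, infinitely differentiable, strictly decreasing along every ray from the origin, and even in each coordinate.

**Theorem 4.1.** *Let $k\ge3$ and $0<\gamma<1$. Let $\varphi:\mathbb R\to[0,\infty)$ be a $C^\infty$ function whose zero set $Z$ is a non-empty subset of $(-1,1)$. There exist a regular density $f$ on $\mathbb R^k$ and a smooth injective curve $\Sigma(v)$, $|v|\le1$, of positive diagonal matrices, with nowhere vanishing derivative, such that the following holds.*

*(i) The MCD functionals at $f$ are precisely the pairs $(0,\Sigma(v))$ with $v\in Z$.*

*(ii) If $Z=\{0\}$, then $\Lambda'(\theta_0)$ is singular if and only if $\varphi''(0)=0$. Moreover, there are random variables $\widehat v_n$, tending to zero in probability, such that*

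$$\widehat\Sigma_n=\Sigma(\widehat v_n)+O_{\mathbb P}(n^{-1/2}),$$

*and $\sqrt n\,\varphi'(\widehat v_n)$ converges to a centered normal law with positive variance.*

**Corollary 4.1.** *Let $k\ge3$ and $0<\gamma<1$.*

*(i) Every non-empty compact subset of $\mathbb R$ is homeomorphic to the set of MCD functionals of some regular density.*

*(ii) For every integer $j\ge2$ there is a regular density with a unique MCD functional such that*

$$n^{1/(4j-2)}(\widehat\Sigma_n-\Sigma_0)\to W^{1/(2j-1)}D\quad\text{in distribution},$$

*where $W$ is standard normal and $D$ is a non-zero diagonal matrix.*

*(iii) For every sequence $a_n\to\infty$ there is a regular density with a unique MCD functional such that $a_n\|\widehat\Sigma_n-\Sigma_0\|\to\infty$ in probability.*

In (ii) and (iii), Theorem 3.1 still applies to $\widehat\mu_n$.

The densities are small perturbations of one that is flat on a ball. The perturbation has three nested convex parts:

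- a thin plate around the hyperplane $x_k=0$, whose thickness decreases linearly in $|x_1|$;
- a needle along the $x_1$-axis;
- a tiny heavy core, elongated along the $x_k$-axis.

Consider an ellipsoid with semi-axes $u$ and $1/y$ in the first and last directions. Up to a constant, the three parts contribute to $\int(q_\xi)_+f$ in proportion to the three terms on the left of

$$2(b-1)y(b-u)+(2bu-u^2)-(b-1)^2y^2=b^2-\big((b-1)y-(b-u)\big)^2.\tag{4.1}$$

The sum is maximal along a whole line. Varying the cross-section of the needle gives this ridge approximately the profile $-\varphi$, and a final correction makes the profile exact. A third dimension is needed for $u$ and $y$ to vary independently at fixed volume.

## 5 Appendix

### 5.1 Proofs for Section 2

**Proof of Lemma 2.1.** (i) If $0\le\phi\le1$ and $\int\phi f=\gamma$, then

$$\int(x-m)'Q(x-m)\,\phi f=\gamma t-\int q_\xi\phi f\ge\mathcal L(\xi),$$

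with equality when $\phi=1_{E_\xi}$. So $L(m,Q)$ is the minimum of the left side over $\phi$.

If $\phi f/\gamma$ has mean $T$ and covariance $C$, the left side equals $\gamma\,\mathrm{Tr}(QC)+\gamma(T-m)'Q(T-m)$. By the arithmetic-geometric mean inequality this is at least $k\gamma(\det C)^{1/k}$, with equality only for $m=T$ and $Q=(\det C)^{1/k}C^{-1}$. Minimizing over $(\phi,m,Q)$ in both orders proves (i).

(ii) Polar coordinates about a fixed interior point show that the integral of a continuous function over $E_\xi$ is $C^1$ in $\xi$. So $\Lambda$ is $C^1$. Along the curve $(m+\varepsilon Q^{-1/2}h,\ Q^{1/2}e^{-2\varepsilon A}Q^{1/2},\ t+2\varepsilon c)$, with $\mathrm{Tr}A=0$, the derivative of $\mathcal L$ at $\varepsilon=0$ is

$$-2\big(d^{1/2}h'\Lambda_1+d\,\mathrm{Tr}(A\Lambda_2)+c\Lambda_3\big).\tag{5.1}$$

Thus $\nabla\mathcal L(\xi)$ is the image of $\Lambda_1$, $\Lambda_3$ and the traceless part of $\Lambda_2$ under an invertible linear map that depends smoothly on $\theta$. The remaining component of $\Lambda$ is

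$$\mathrm{Tr}\,\Lambda_2=d^{-1}\big(\mathcal L(\xi)+t\Lambda_3\big)-k(\gamma+\Lambda_3).\tag{5.2}$$

At a zero of $\Lambda$, its derivative in $d$ is $-k\gamma/d\ne0$, whereas $\nabla\mathcal L$ does not depend on $d$. This proves (ii).

(iii) By (5.1), $\int_Bxf=0$ and $\int_Bxx'f$ is a multiple of $I$. Along the given curve, at $\varepsilon=0$,

$$\dot q=2(c+h'x+x'Ax),\qquad\ddot q=-2\big(|h|^2+2|Ax|^2+4h'Ax\big).$$

The boundary of $E_\xi$ moves with normal speed $\dot q/2$. Hence $\ddot{\mathcal L}=-\int_B\ddot q f-\frac12\int_S\dot q^2f\,d\sigma=2H$. ∎

### 5.2 Proofs for Section 3

**Proof of Lemma 3.1.** For $\tau<f(0)$, write $f=f_1+f_2$ with $f_1=\min(f,\tau)$. The support of $f_2$ shrinks to the origin as $\tau\uparrow f(0)$.

Anderson's theorem [1] states that the integral of an even function with convex level sets over a symmetric convex set does not increase when the set is translated. Since $(q_\xi)_+$ is a mixture of indicators of concentric ellipsoids, applying this to $f_1$ gives

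$$\mathcal L(m,Q,t)-\mathcal L(0,Q,t)\ge\int\big[(q_{(0,Q,t)})_+-(q_{(m,Q,t)})_+\big]f_2.$$

After division by $\int f_2$, the right side tends to $t-(t-m'Qm)_+$ as $\tau\uparrow f(0)$. This limit is positive for $m\neq0$, so minimizers have $m=0$. For fixed $\tau$ near $f(0)$ and small $m$, the right side equals $m'Qm\int f_2$. This gives $H(h,0,0)>0$.

Now let $f$ be invariant under reflection in $v^\perp$, with $|v|=1$, and let $\bar x$ be the projection of $x$ on $v^\perp$. Write

$$x'Qx=\alpha(v'x+w'\bar x)^2+\bar x'\bar Q\bar x,\qquad w\perp v,$$

and let $Q^*\in\mathcal Q$ be obtained by putting $w=0$. Apply Anderson's theorem to $f_1$ on each line parallel to $v$. Once both ellipsoids contain the support of $f_2$, we get

$$\mathcal L(0,Q,t)-\mathcal L(0,Q^*,t)\ge\alpha\int(w'x)^2f_2.$$

So a minimizer has $w=0$, which proves (i). Taking $Q^*=I$ and replacing $w$ by $-2\varepsilon w$ gives a curve tangent to $e^{-2\varepsilon(vw'+wv')}$. Therefore $H(0,vw'+wv',0)>0$.

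Finally, $H$ splits because $f$ is even, and $H(0,0,c)=-c^2\int_Sf\,d\sigma<0$. ∎

**Proof of Theorem 3.1.** After normalizing, $H(h,0,0)=h'Nh$, so $N$ is positive definite by Lemma 3.1. By (5.1) and Lemma 2.1(iii), the derivative of $\Lambda_1$ in $m$ at $\theta_0$ is $-N\Gamma_0^{-1}$. Since $f$ is even, $\Lambda_1(0,G,r)=0$ for *all* $G$ and $r$. As $\Lambda_1$ is $C^1$, it follows that

$$\Lambda_1(\widehat\theta_n)=\big(-N\Gamma_0^{-1}+o_{\mathbb P}(1)\big)\widehat\mu_n.$$

Now use (2.1) and the fact that $\Psi_1(X_1,\theta_0)$ has covariance matrix $\gamma I$. ∎

**Proof of Lemma 3.2.** We may take $e=(1,0)$ and $\mathrm{Tr}(A^2)=2$. Then $(x'Ax)^2=\frac12(1+\cos(4\vartheta-\delta))$ at the point of $S$ with angle $\vartheta$, for some $\delta$. For $K=B$ both sides equal $\pi$.

The set $S\setminus K$ is a disjoint union of open arcs, none of which contains $\pm e$. By convexity, $B\setminus K$ is covered by the circular segments that their chords cut off. So it suffices to show, for each such arc and its segment, that

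$$\int_{\rm arc}(x'Ax)^2\,d\sigma\ge4\int_{\rm segment}x_1^2\,dx.\tag{5.3}$$

Let the arc have half-length $\alpha\le\pi/2$ and midpoint at angle $\beta$, and put $p=\cos2\alpha$. Because the arc avoids $\pm e$, we have $\cos2\beta\le p$.

The left side of (5.3) is

$$\alpha+\tfrac14\cos(4\beta-\delta)\sin4\alpha\ \ge\ \alpha-\tfrac12|p|\sin2\alpha.$$

The second moments of the segment along and across its axis of symmetry are

$$\frac\alpha4-\frac{\sin4\alpha}{16}\qquad\text{and}\qquad\frac\alpha4-\frac{\sin2\alpha}6+\frac{\sin4\alpha}{48}.$$

Weighting them by $4\cos^2\beta$ and $4\sin^2\beta$, we find that the right side of (5.3) is

$$\alpha-\tfrac16\sin2\alpha\,\big[2+p-2(1-p)\cos2\beta\big]\ \le\ \alpha-\tfrac16\sin2\alpha\,\big[2-p+2p^2\big].$$

The difference of the two sides is therefore at least $\frac16\sin2\alpha\,[2-p-3|p|+2p^2]$. The last bracket equals $2(1-p)^2$ for $p\ge0$ and $2(1+p+p^2)$ for $p<0$. Both are non-negative. ∎

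**Proof of Theorem 3.2.** For $k=1$ the set $\mathcal Q$ is a single point, and Lemmas 2.1 and 3.1 suffice. Let $k=2$.

Take any stationary point $(0,Q,t)$ of $\mathcal L$ and normalize, so that $\int_Bxx'f=\lambda I$. Let $e$ maximize $f$ on $S$. The level set $\{f\ge\tau\}$ contains $\pm e$ if $\tau\le f(e)$, and it misses $S$ otherwise. Integrating Lemma 3.2 over $0<\tau\le f(e)$ gives, for $A\ne0$,

$$\int_S(x'Ax)^2f\,d\sigma\le2\,\mathrm{Tr}(A^2)\int_B(e'x)^2\min(f,f(e))\,dx<2\lambda\,\mathrm{Tr}(A^2)=2\int_B|Ax|^2f.$$

The strict inequality holds because $f(e)<f(0)$. Together with Lemma 3.1, this shows that $H$ is positive definite on the hyperplane $c=0$ and negative at $(0,0,1)$. So $H$ is non-degenerate, and $\Lambda'(\theta_0)$ is non-singular by Lemma 2.1.

For uniqueness, it suffices by Lemma 3.1 to consider $L(0,\cdot)$ on $\mathcal Q\cong\mathbb R^2$. Since $\partial_t^2\mathcal L<0$ at the maximizing $t$, this function is $C^2$. Its critical points correspond to stationary points $(0,Q,t)$ of $\mathcal L$. After normalizing, its Hessian at such a point is $2\max_cH(0,A,c)\ge2H(0,A,0)>0$. Thus every critical point is a non-degenerate local minimum.

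Choose $\delta>0$ such that $P(|v'X|\le\delta)\le\gamma/2$ for all unit vectors $v$. By the proof of Lemma 2.1(i), $L(0,Q)\ge\frac12\gamma\delta^2\lambda_{\max}(Q)$, so the sublevel sets are compact. We finish with a standard argument (cf. [9]). Every trajectory of the negative gradient flow converges to one of the local minima. Their basins are open and partition the connected set $\mathcal Q$, so there is only one.

The limit theorem now follows from (2.1). ∎

### 5.3 Proofs for Section 4

Write $x=(x_1,z,x_k)$ with $z\in\mathbb R^{k-2}$, and $\bar x=(x_1,z)$. *Invariant* will mean invariant under $\mathcal G=\{\pm1\}\times O(k-2)\times\{\pm1\}$, a group generated by reflections. The invariant elements of $\mathcal Q$ are

$$Q(u,y)=\mathrm{diag}\big(u^{-2},\ (u/y)^{2/(k-2)}I_{k-2},\ y^2\big),\qquad u,y>0.$$

We abbreviate $\xi=(0,Q(u,y),t)$ to $(u,y,t)$. For a function $g$, put

$$F_g(u,y,t)=\int(q_{(u,y,t)})_+\,g\,dx=t^{1+k/2}\int_B(1-|x|^2)\,g\big(t^{1/2}Q(u,y)^{-1/2}x\big)\,dx,\tag{5.4}$$

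and $F_g(u,y)=F_g(u,y,1)$. On compact sets, the $C^j$ norm of $F_g$ is bounded by a constant times that of $g$.

We fix the following objects.

- Radii $1<R_1<\dots<R_6<\min(2,\gamma^{-1/k})$.
- A smooth positive radial function $g_0$, equal to 1 on $B_{R_6}$ and strictly decreasing beyond it, with $\int g_0=|B|/\gamma$.
- The function $g_*=\chi(U)$, where $U(x)=|\bar x|^2+R_4^2x_k^2$. Here $\chi$ is smooth, equals 1 up to $R_3^2$, vanishes from $R_5^2$ on, and has negative derivative in between. The open shell $\mathcal O=\{R_3^2<U<R_5^2\}$ contains $\pm e_k$.
- Intervals $T_j=[1-ja,1+ja]$ for $j=1,2$. We take $a$ so small that, for $(u,y,t)\in T_2^3$, the ellipsoid $E_{(u,y,t)}$ lies in the interior of $B_{R_1}$ and its two boundary points on the $x_k$-axis lie in $\mathcal O$.
- The compact set $\mathcal C=\{(u,y):E_{(u,y,1)}\subset B_2\}$, on which $2^{1-k}\le u\le2$.
- The constants $c_0=\int(1-|\bar x|^2)_+\,d\bar x$, $c_1=\int(1-|\bar x|^2)_+|x_1|\,d\bar x$ and $b=3c_0/c_1>3$.
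- The functions $y_0(u)=(b-u)/(b-1)$ and $\psi(u)=\varphi((u-1)/a)$. Note that $y_0(T_2)\subset T_1$.

Constants implied by $O(\cdot)$ depend only on these choices, unless stated otherwise. For $\zeta>0$, define

$$M_\zeta(u,y)=b^2-(b-1)^2\big(y-y_0(u)\big)^2+\zeta\big[F_{g_*}(u,y)-F_{g_*}(u,y_0(u))-\psi(u)\big].$$

The proof of Theorem 4.1 needs two lemmas. The first realizes $M_\zeta$ approximately.

**Lemma 5.1.** *For all small $\zeta>0$, there are a constant $C$ and a smooth invariant function $g\ge0$, vanishing outside $B_{R_6}$, such that:*

*(a) $g$ has convex level sets and decreases strictly along rays in $B_{R_6}$, and $g-\zeta g_*$ is constant on $\mathcal O$;*

*(b) $F_g-C-M_\zeta$ is at most $\zeta^2$ on $\mathcal C$, and its $C^5(T_2^2)$ norm is at most $\zeta^2$.*

**Proof.** *The limiting plate and needle.* Put $p(x_1)=2(b-1)(3-|x_1|)/c_1$. Rescaling the coordinates gives, on $\mathcal C$,

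$$\int q_{(u,y,1)}(\bar x,0)_+\,p(x_1)\,d\bar x=2(b-1)y(b-u).\tag{5.5}$$

Let $J$ be smooth on $[0,2]$, zero near 0, and equal to $-F_{g_*}(u,y_0(u))-\psi(u)$ on $[2^{1-k},2]$. Define an even function $s$ on $[-2,2]$ by

$$s(u)=\tfrac12(3b-4u)+\zeta\,\frac{(u^3J'(u))'}{4u^2},\qquad u\ge0.$$

Then

$$\int_{-u}^u(1-x_1^2/u^2)\,s(x_1)\,dx_1=2bu-u^2+\zeta J(u).\tag{5.6}$$

Indeed, the two sides agree for small $u$, and the operator $(u^3(\cdot)')'$ maps both to $4u^2s(u)$.

For small $\zeta$ we have $s>0$, $s'=-2+O(\zeta)$ and $s''=O(\zeta)$ on $(0,2]$. Hence $s^{1/(k-1)}$ is concave on $[-2,2]$. By (4.1), the sum of (5.5), (5.6), $-(b-1)^2y^2$ and $\zeta F_{g_*}$ equals $M_\zeta$ on $\mathcal C$.

*Thickening.* Consider the invariant convex bodies

$$K_1=\{x\in B_{R_2}:|x_k|\le\delta_1p(x_1)\},\qquad K_2=\{x\in B_{R_1}:|(z,x_k)|\le\delta_2s(x_1)^{1/(k-1)}\}.$$

For small $\delta_1$, and then small $\delta_2$, we have $K_1\subset\{U<R_3^2\}$ and $K_2\subset\operatorname{int}K_1$. Let $h_1=1_{K_1}/(2\delta_1)$ and $h_2=1_{K_2}/(\kappa\delta_2^{k-1})$, where $\kappa$ is the volume of the unit ball of $\mathbb R^{k-1}$.

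As $\delta_j\to0$, these converge weakly to restrictions of the measures in (5.5) and (5.6). So $F_{h_1}$ and $F_{h_2}$ converge uniformly on $\mathcal C$, to limits bounded above by (5.5) and (5.6).

If $\xi=(m,Q(u,y),1)$, with $m$ small and $(u,y)\in T_2^2$, the truncation by balls has no effect, and

$$\int(q_\xi)_+h_1=\frac12\int_{-1}^1\!\int q_\xi\big(\bar x,\delta_1wp(x_1)\big)_+\,p(x_1)\,d\bar x\,dw,$$

$$\int(q_\xi)_+h_2=\frac1\kappa\int_{|w|\le1}\!\int q_\xi\big(x_1,\delta_2ws(x_1)^{1/(k-1)}\big)_+\,s(x_1)\,dx_1\,dw.$$

Evaluate the inner integrals along rays from the origin, within $|x_1|\le2$. On each ray, $p$ and $s$ are smooth, and for small $\delta_j$ the argument of $(\cdot)_+$ has a single, simple zero. Both expressions are therefore smooth in $(\xi,\delta_j)$, including at $\delta_j=0$. In particular, $F_{h_1}$ and $F_{h_2}$ converge to (5.5) and (5.6) in $C^5(T_2^2)$.

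*Smoothing.* Let $g_j$ be the convolution of $h_j$ with a smooth radial log-concave probability density of small support. It is log-concave by Prékopa's theorem [10]. Convolution averages the last two displays over small $m$, so $F_{g_j}$ can be made arbitrarily close to $F_{h_j}$, both in $C^5(T_2^2)$ and uniformly on $\mathcal C$.

*The core.* Let $g_3$ be proportional to $\exp(-1/(1-V))1_{\{V<1\}}$, with $V=|\bar x|^2/\delta_4^2+x_k^2/\delta_3^2$, and scaled so that $\int x_k^2g_3=(b-1)^2$. For small $\delta_3$ and $\delta_4\ll\delta_3$, its support lies inside all the ellipsoids indexed by $\mathcal C$. Hence

$$F_{g_3}(u,y)=\int g_3-(b-1)^2y^2+O(\delta_4^2/\delta_3^2),$$

together with its derivatives. So $\zeta g_*+g_1+g_2+g_3$ satisfies (b), with $C=\int g_3$ and $\zeta^2/2$ in place of $\zeta^2$.

*Removing the plateaus.* Call the set where a function is maximal its *top*. Each of $g_0,\zeta g_*,g_1,g_2,g_3$ has convex level sets and decreases strictly along rays wherever it lies strictly between zero and its maximum. With the above choices, each of the last four is supported in the interior of the top of its predecessor. Any sum of functions nested in this way has convex level sets, because each of its level sets is a level set of one term.

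The sum is constant on four gaps $K\setminus K'$, where $K'\subset\operatorname{int}K$ are invariant convex bodies. In each gap, take the body whose norm is the average of the norms defined by $K$ and $K'$, and add a small multiple of its indicator, smoothed as above. With a sufficiently narrow kernel the nesting is preserved. Two new gaps remain, and in each the difference of the norms is at most half of what it was.

Repeat this indefinitely, with positive coefficients so small that the series converges in $C^\infty$ and changes the quantities in (b) by at most $\zeta^2/2$. The lengths of the gaps along rays tend to zero, so the limit decreases strictly along rays. It has convex level sets, and all the added terms are constant on $\mathcal O$. ∎

The second lemma removes the remaining error.

**Lemma 5.2.** *Let $y(u)$ and $t(u)$ be smooth on $T_2$ and sufficiently close in $C^4$ to $y_0$ and 1. Let $\Delta$ be smooth on $T_2$ and zero near its endpoints. There is a smooth invariant function $g_c$, supported in a fixed compact subset of $\mathcal O$, with $\int g_c=0$ and $\|g_c\|_{C^2}=O(\|\Delta\|_{C^4})$, such that at every point $(u,y(u),t(u))$,*

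$$F_{g_c}=\Delta(u),\qquad\partial_yF_{g_c}=\partial_tF_{g_c}=0.$$

**Proof.** Write $q_u=q_{(u,y(u),t(u))}$ and $E_u=\{q_u\ge0\}$, and let a dot denote the total derivative in $u$. The polynomials $q_u$, $\dot q_u$, $\partial_yq$ and $1$ form a basis of $\mathcal P=\operatorname{span}\{1,x_1^2,|z|^2,x_k^2\}$. Define a linear functional $\ell_u$ on $\mathcal P$ by

$$\ell_u(q_u)=\Delta(u),\qquad\ell_u(\dot q_u)=\Delta'(u),\qquad\ell_u(\partial_yq)=\ell_u(1)=0.$$

Differentiating the first relation and using the second gives $\dot\ell_u(q_u)=0$.

Let $x_k=Y(\bar x,u)$ describe the upper half of $\partial E_u$. For the curve $(y_0,1)$ we have $Y(0,u)=1/y_0(u)$, which has positive derivative. So there is a fixed small ball of values of $\bar x$ on which, for all curves considered, $\partial_uY$ is bounded below by a positive constant and $(\bar x,Y)$ stays in a fixed compact subset of $\mathcal O$. Fix a smooth radial function $\eta\ge0$, not identically zero, supported in this ball.

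Let $\mathcal P_0=\operatorname{span}\{1,x_1^2,|z|^2\}$. There is a unique $\pi_u\in\mathcal P_0$ such that $\int\pi\,\pi_u\,\eta\,d\bar x=\dot\ell_u(\pi)$ for all $\pi\in\mathcal P_0$. Since $\mathcal P=\mathcal P_0\oplus\mathbb Rq_u$ and $\dot\ell_u(q_u)=0$, it follows that

$$\int\pi\big(\bar x,Y(\bar x,u)\big)\,\pi_u(\bar x)\,\eta(\bar x)\,d\bar x=\dot\ell_u(\pi)\qquad\text{for all }\pi\in\mathcal P.$$

Define

$$g_c\big(\bar x,\pm Y(\bar x,u)\big)=\frac{\pi_u(\bar x)\,\eta(\bar x)}{2\,\partial_uY(\bar x,u)},$$

and put $g_c=0$ elsewhere. This function is smooth, since $\pi_u=0$ near the endpoints of $T_2$. It satisfies the $C^2$ bound, since $\pi_u$ involves two derivatives of $\Delta$, $y$ and $t$.

Changing variables from $x_k$ to $u$ gives

$$\int_{E_u}\pi g_c=\int_{1-2a}^u\dot\ell_{u'}(\pi)\,du'=\ell_u(\pi).$$

Taking $\pi=q_u$, $\partial_yq$ and $1$ gives the three identities. Taking $\pi=1$ and $u=1+2a$ gives $\int g_c=0$. ∎

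**Proof of Theorem 4.1(i).** We choose a small $\zeta$, then $g$ from Lemma 5.1, then a small $\varepsilon>0$, and finally $g_c$. The density $f$ will be proportional to $g_0+\varepsilon(g+g_c)$.

For $h=g$ or $h=g+g_c$, put

$$\mathcal K_h(u,y,t)=\frac1\varepsilon\Big[|B|\,t-F_{g_0}(u,y,t)-\frac{k|B|}{k+2}\Big]+\gamma(t-1)\int g-F_h(u,y,t).$$

Since $\int g_0=|B|/\gamma$ and $\int g_c=0$, the function $\mathcal K_{g+g_c}$ is an increasing affine function of the $\mathcal L$ that belongs to $f$.

By (5.4), on $T_2^3$ the bracket is a function $\beta(t)$ of $t$ alone, with $\beta(1)=\beta'(1)=0$ and $\beta''(1)<0$. At $t=1$ and arbitrary $(u,y)$, the bracket equals $\int(q_{(u,y,1)})_+(1-g_0)\ge0$. Outside $\mathcal C$ this is at least a constant $c_*>0$. Indeed, one semi-axis then exceeds 2, so a fixed fraction of the weight $(q_{(u,y,1)})_+$ lies outside the ball of radius $(R_6+2)/2$.

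*Step 1: a curve of saddle points.* By Lemma 5.1(b),

$$\partial_yF_g(u,y)=-2(b-1)^2\big(y-y_0(u)\big)+O(\zeta)\quad\text{in }C^4(T_2^2).$$

So $\partial_yF_g$ vanishes along a curve $y_g=y_0+O(\zeta)$, on which $F_g=C+b^2-\zeta\psi+O(\zeta^2)$. Both estimates hold in $C^4(T_2)$.

The equations $\partial_y\mathcal K_g=\partial_t\mathcal K_g=0$ read

$$\partial_yF_g=0,\qquad\beta'(t)+\varepsilon\Big(\gamma\int g-\partial_tF_g\Big)=0.$$

At $\varepsilon=0$ they have the non-degenerate solution $(y_g(u),1)$. By the implicit function theorem they have a solution $(y(u),t(u))$ that is smooth in $(u,\varepsilon)$. For fixed $g$, the function $\beta(t(u))/\varepsilon$ tends to zero with all its derivatives as $\varepsilon\to0$.

We can therefore fix $\varepsilon$ so small that $(y,t)=(y_0,1)+O(\zeta)$ in $C^4(T_2)$, and

$$\mathcal K_g(u,y(u),t(u))=-C-b^2+\zeta\psi(u)+\Delta_0(u),\qquad\|\Delta_0\|_{C^4(T_2)}=O(\zeta^2).$$

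We also require that $\partial_y^2F_g(u,y,t(u))\le-(b-1)^2$ on $T_2^2$, and that $c_*/\varepsilon>\int g$.

*Step 2: the correction.* Let $\Delta$ be $\Delta_0$ times a fixed smooth cutoff that equals 1 on $T_1$ and vanishes near the endpoints of $T_2$. Take $g_c$ from Lemma 5.2, so that $\|g_c\|_{C^2}=O(\zeta^2)$.

For small $\zeta$ we can write $\zeta g_*+g_c=\zeta\chi(\widetilde U)$, where $\widetilde U-U$ has compact support in $\mathcal O$ and $C^2$ norm $O(\zeta)$. Then $\widetilde U$ is invariant and strictly convex. By Lemma 5.1(a), $g+g_c$ is non-negative and $f$ is regular.

Write $\mathcal K=\mathcal K_{g+g_c}=\mathcal K_g-F_{g_c}$. For $u\in T_1$, the point $(y(u),t(u))$ is stationary for $\mathcal K(u,\cdot,\cdot)$, and the value there is exactly $-C-b^2+\zeta\psi(u)$. Moreover, $\mathcal K$ is concave in $t$, and $\partial_y^2\mathcal K(u,y,t(u))>0$ for $y\in T_2$. Consequently, on $T_1\times T_2$,

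$$\max_t\mathcal K(u,y,t)\ge-C-b^2+\zeta\psi(u),\quad\text{with equality if and only if }y=y(u).\tag{5.7}$$

*Step 3: the other ellipsoids.* On $\mathcal C$, take $t=1$ and use Lemma 5.1(b) and the Lipschitz continuity of $F_{g_*}$. This gives

$$\max_t\mathcal K\ge-F_{g+g_c}(u,y)\ge-C-b^2+\zeta\psi(u)+\tfrac12(b-1)^2\big(y-y_0(u)\big)^2-O(\zeta^2).$$

On $\mathcal C\setminus(T_1\times T_2)$, either $\psi(u)$ is bounded away from zero or $|y-y_0(u)|\ge a$. For small $\zeta$, the right side therefore exceeds $-C-b^2$ there. Outside $\mathcal C$,

$$\max_t\mathcal K\ge c_*/\varepsilon-\int g>0>-C-b^2.$$

By Lemma 3.1(i), every minimizer of $L$ has the form $(0,Q(u,y))$. The above shows that the minimizers are exactly the points $(0,Q(u,y(u)))$ with $\psi(u)=0$.

By (5.7), on $T_1$,

$$\Phi(u):=L\big(0,Q(u,y(u))\big)=\Phi_0+\Phi_1\psi(u),\tag{5.8}$$

for constants $\Phi_0,\Phi_1>0$. Define

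$$\Sigma(v)=\frac{\Phi(u)}{k\gamma}\,Q(u,y(u))^{-1},\qquad u=1+av.$$

This curve is injective with non-vanishing derivative, because $\Sigma_{11}/(\det\Sigma)^{1/k}=u^2$. Lemma 2.1(i) completes the proof. ∎

**Proof of Theorem 4.1(ii).** Let $\xi_0$ be the point $(1,y(1),t(1))$. Near $\xi_0$ we use coordinates $(u,y,t,m,A)$, in which

$$Q=Q(u,y)^{1/2}e^{-2A}Q(u,y)^{1/2}$$

and $A$ is symmetric and orthogonal to all invariant matrices. The group $\mathcal G$ acts linearly on $(m,A)$ without non-zero fixed vectors, and it leaves $\mathcal L$ unchanged. So the gradient of $\mathcal L$ in $(m,A)$ vanishes whenever $(m,A)=0$.

Put $\lambda=(y,t,m,A)$ and $\lambda(u)=(y(u),t(u),0,0)$. For $u$ near 1,

$$\nabla_\lambda\mathcal L(u,\lambda(u))=0,\qquad\mathcal L(u,\lambda(u))=\Phi(u),\qquad\partial_u\mathcal L(u,\lambda(u))=\Phi'(u).\tag{5.9}$$

We claim that $\nabla_\lambda^2\mathcal L(\xi_0)$ is non-singular. It has separate blocks for $(y,t)$, $m$ and $A$. The first block has negative determinant, since $\partial_y^2\mathcal L>0>\partial_t^2\mathcal L$. The second is positive definite by Lemma 3.1(ii).

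Suppose that $A\ne0$ lies in the kernel of the third block. Some reflection $R=I-2vv'$ in $\mathcal G$ does not commute with $A$, and $A-RAR$ also lies in the kernel. But $A-RAR=vw'+wv'$ for a non-zero $w\perp v$. Since normalizing commutes with $\mathcal G$, this contradicts Lemma 3.1(ii), and the claim follows.

By (5.9), the Schur complement of $\nabla_\lambda^2\mathcal L(\xi_0)$ in the full Hessian is $\Phi''(1)=\Phi_1\varphi''(0)/a^2$. With Lemma 2.1(ii), this proves the assertion about $\Lambda'(\theta_0)$.

Let $\widehat\xi=(\widehat u,\widehat\lambda)$ and $\widehat d$ correspond to $\widehat\theta_n$, and put $\widehat v_n=(\widehat u-1)/a$. By (2.1) and (5.1), $\sqrt n\,\nabla\mathcal L(\widehat\xi)$ has a non-degenerate centered normal limit. Expanding around $(\widehat u,\lambda(\widehat u))$ and using (5.9), we obtain

$$\nabla_\lambda\mathcal L(\widehat\xi)=\big(\nabla_\lambda^2\mathcal L(\xi_0)+o_{\mathbb P}(1)\big)\big(\widehat\lambda-\lambda(\widehat u)\big),$$

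$$\partial_u\mathcal L(\widehat\xi)=\Phi'(\widehat u)+\big(\partial_u\nabla_\lambda\mathcal L(\xi_0)+o_{\mathbb P}(1)\big)'\big(\widehat\lambda-\lambda(\widehat u)\big).$$

The first equation gives $\widehat\lambda-\lambda(\widehat u)=O_{\mathbb P}(n^{-1/2})$. The second then shows that, up to $o_{\mathbb P}(1)$, the quantity $\sqrt n\,\Phi'(\widehat u)$ is a fixed linear form in $\sqrt n\,\nabla\mathcal L(\widehat\xi)$. This form is non-zero, since its coefficient on $\partial_u\mathcal L$ is 1. By (5.8), $\sqrt n\,\varphi'(\widehat v_n)$ has the stated limit.

Finally, (2.1) and (5.2) give

$$k\gamma\,\widehat d=\mathcal L(\widehat\xi)+O_{\mathbb P}(n^{-1/2})=\Phi(\widehat u)+O_{\mathbb P}(n^{-1/2}).$$

Hence $\widehat\Sigma_n=\widehat d\,\widehat Q^{-1}=\Sigma(\widehat v_n)+O_{\mathbb P}(n^{-1/2})$. ∎

**Proof of Corollary 4.1.** For (i), rescale the set into $(-1,1)$. Every closed subset of $\mathbb R$ is the zero set of a non-negative smooth function.

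For (ii), take $\varphi(v)=v^{2j}$. Then $\sqrt n\,\widehat v_n^{\,2j-1}$ has a non-degenerate normal limit, and $D$ is a positive multiple of the derivative of $\Sigma(v)$ at zero.

For (iii), we may assume that $0<a_n\le\sqrt n$. For $i\ge1$, let $\varphi_i\ge0$ be smooth with bounded derivatives, and positive exactly where $|v|>2^{-i}$. Put $\varphi=\sum_i b_i\varphi_i$. Choose $b_i>0$ so small that the series converges in $C^\infty$, and that $b_i\sup|\varphi_i'|\le2^{-i}/n$ for each of the finitely many $n$ with $a_n^{-1/2}\ge2^{-i}$.

Then $Z=\{0\}$, and $|\varphi'(v)|\le1/n$ whenever $|v|\le a_n^{-1/2}$. Therefore

$$\mathbb P\big(|\widehat v_n|\le a_n^{-1/2}\big)\le\mathbb P\big(|\sqrt n\,\varphi'(\widehat v_n)|\le n^{-1/2}\big)\to0.$$

Since $\|\Sigma(v)-\Sigma(0)\|\ge c|v|$ near zero for some $c>0$, we conclude that $a_n\|\widehat\Sigma_n-\Sigma_0\|\ge c\,a_n^{1/2}-O_{\mathbb P}(1)$ with probability tending to one. ∎
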